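# THE COMPLEXITY OF PRAGMATIC RECURSION: A DICHOTOMY AT UNIT RATIONALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Rational Speech Act (RSA) model defines a pragmatic speaker through a recursion with a rationality parameter $\alpha$. At $\alpha=1$ the recursion is iterative proportional fitting, and Sampled Pragmatic Adaptation uses this case to correct the output of a language model. We show that $\alpha=1$ is exactly the boundary of computational tractability. For every fixed $\alpha>1$, RSA can evaluate quantified Boolean formulas. Predicting its choice of utterance, at a given depth or in the limit, is therefore PSPACE-hard, even when all meanings and utterances are listed explicitly. For $\alpha\le1$ and a positive literal speaker, the speaker of depth $T$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$ and $\log T$. In particular, Sinkhorn's algorithm can be fast-forwarded exponentially. The main ingredient is an $O(1/t)$ bound on its relative marginal error, with a constant that is only polylogarithmic in the smallest input probability.

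## 1 INTRODUCTION

Pragmatic decoding selects a response by asking how a listener would interpret it. In the RSA model (Frank & Goodman, 2012), the listener inverts the speaker by Bayes' rule, the speaker responds to that listener with rationality $\alpha$, and the two steps are repeated. Sampled Pragmatic Adaptation (SPA; Anonymous, 2026) applies this recursion to tool calls. Its authors observe that $t$ rounds raise the literal model to the power $\alpha^t$. They therefore set $\alpha=1$, where the recursion is the iterative proportional fitting procedure (IPFP, or Sinkhorn's algorithm) and its limit is a KL projection.

This choice raises two questions. Does the outcome have an equally usable description for $\alpha>1$, a range that is common in applications of RSA? And at $\alpha=1$, can one find the speaker of a given depth without passing through all the earlier ones?

The second question matters because the limit can be very far away. Consider two equally likely intents, "book a table" and "cancel my booking", each with its own tool call. Suppose that the model picks the wrong call with probability $\delta^2$, and that an ambiguous observed query gives the two calls probabilities $\frac12\pm\delta$. The SPA correction moves by $O(\delta)$ per round, so the adapted response is nearly a coin flip at depths much smaller than $1/\delta$. In the limit, the first call has probability at least $1-\delta$. Since $\delta$ takes only $\log(1/\delta)$ bits to write, the relevant depths are exponential in the input length.

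We answer both questions. Our contributions are as follows.

- **Hardness above one.** For every fixed $\alpha>1$, predicting the RSA speaker is PSPACE-hard, both at a given depth and in the limit. This holds for positive literal speakers and for the classical model with a true/false lexicon (Theorem 3).
- **A relative-error rate at one.** IPFP matches every coordinate of the target marginal, however small, to relative error $A/t$. The constant $A$ is polynomial in the input length (Theorem 1).
- **An algorithm up to one.** For $\alpha\le1$, the speaker of depth $T$ can be approximated in time polynomial in $\log T$ (Theorem 2). With the first result, this classifies all values of $\alpha$.

## 2 Related Work

**The RSA recursion.** The link between RSA at $\alpha=1$ and matrix scaling appears in Yuan et al. (2018), Wang et al. (2020) and Anonymous (2026). Zaslavsky et al. (2020) show that RSA is an alternating maximization and that the maximizers of its objective change at $\alpha=1$. This is the closest precedent for our threshold, but it concerns the objective and does not determine where the recursion goes. Van Rooij et al. (2011) prove NP-hardness for Bayesian models of communication over exponentially large, succinctly described spaces. Our spaces are explicit, and each round costs one pass over a matrix.

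**Rates for Sinkhorn's algorithm.** Contraction in Hilbert's metric controls relative errors (Franklin & Lorenz, 1989), but the contraction factor can be exponentially close to one. The bounds of Dvurechensky et al. (2018), Léger (2021), Ghosal & Nutz (2022), He (2026) and Wang (2026a) control aggregate errors, such as $\ell_1$ distance or KL divergence. Converting these into relative errors costs a power of the inverse of the smallest marginal. Wang (2026b) describes the trajectory in the limit of vanishing regularization. We know of no earlier polynomial-time algorithm for an iterate whose index is written in binary. Our algorithm uses the implicit scheme of Crandall & Liggett (1971), with an estimate in the style of Kobayashi (1975). Our use of gaps between sorted values is related to the analysis of distributed averaging by Nedić et al. (2009).

**Hardness of predicting algorithms.** PSPACE-hardness is known for the simplex method (Adler et al., 2014; Fearnley & Savani, 2015), for $k$-means (Roughgarden & Wang, 2016) and for online gradient descent (Chatziafratis et al., 2019). We borrow two standard devices. Rapidly decreasing weights give a direction to symmetric interactions, as in Hopfield networks (Šíma & Orponen, 2003). Pairs of complementary signals replace negation (Goldschlager, 1977).

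## 3 Predicting the pragmatic speaker

Let $\mathcal M$ and $\mathcal U$ be finite sets of meanings and utterances, and put $n=|\mathcal U|$. Let $\mu$ be the prior on meanings. Let $\nu(u)=e^{-C(u)}$ be the distribution that encodes the utterance costs $C$. Starting from a speaker $S_0$, RSA computes

$$q_t(u):=\sum_m\mu(m)S_t(u\mid m),\qquad L_t(m\mid u):=\frac{\mu(m)S_t(u\mid m)}{q_t(u)},\qquad S_{t+1}(u\mid m)\propto\big(\nu(u)L_t(m\mid u)\big)^\alpha. \tag{1}$$

Write $r_t:=q_t/\nu$. Then $S_{t+1}(u\mid m)\propto(S_t(u\mid m)/r_t(u))^\alpha$, so that

$$S_t(u\mid m)\propto S_0(u\mid m)^{\alpha^t}e^{\gamma_t(u)},\qquad \gamma_0=0,\qquad \gamma_{t+1}=\alpha(\gamma_t-\log r_t). \tag{2}$$

Throughout, $\alpha>0$ is a fixed rational number and $\|\cdot\|$ is the supremum norm. Implied constants depend only on $\alpha$.

**Definition 1** (Instances)**.** *A* positive instance *consists of strictly positive rational $S_0,\mu,\nu$, written in binary. We let $B\ge1$ be the least integer such that all their entries are at least $e^{-B}$.*

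*A* truth-conditional instance *consists of positive rational $\mu,\nu$ and a relation that specifies which utterances are true of which meanings. Its speaker $S_0$ is the response, as in equation 1, to the literal listener $L(m\mid u)\propto\mu(m)\mathbf 1\{u\text{ is true of }m\}$.*

Positive instances are the setting of SPA. For them, $B$ is at most linear in the input length.

### 3.1 Rationality at most one

**Theorem 1** (Relative marginal error)**.** *There is an absolute constant $C_0$ such that, for $\alpha=1$ and every positive instance,*

$$\max_u\Big|\log\frac{q_t(u)}{\nu(u)}\Big|\le\frac At\qquad\text{for all }t\ge A:=C_0n^3B^3. \tag{3}$$

The left side of equation 3 equals $\|\gamma_{t+1}-\gamma_t\|$. Hence the path of the potential up to depth $T$ has length polynomial in $n$, $B$ and $\log T$. We can follow this path with polynomially many long steps, each of which is a convex program.

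**Theorem 2** (Fast-forwarding)**.** *Fix $\alpha\le1$. Given a positive instance, a depth $T$ and $\varepsilon\in(0,1)$, one can compute every entry of $S_T$ within a factor $e^{\pm\varepsilon}$ in time polynomial in the input length, $\log T$ and $1/\varepsilon$. The limiting speaker can be computed to the same accuracy in time polynomial in the input length and $1/\varepsilon$. For $\alpha=1$, the algorithm also returns $\hat\gamma$ with $\|\hat\gamma-\gamma_T\|\le\varepsilon/2$.*

Both theorems are proved in Appendix A.

### 3.2 Rationality above one

**Theorem 3** (RSA evaluates quantified formulas)**.** *Fix $\alpha>1$. From a quantified 3-CNF formula one can compute, in polynomial time, an instance, a pair $(m^\star,u^\star)$ and a binary integer $T$ with the following properties.*

- *If the formula is true, then $S_t(u^\star\mid m^\star)\ge0.99$ for all $t\ge T$.*
- *If the formula is false, then $S_t(u^\star\mid m^\star)\le0.01$ for all $t\ge0$.*

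*The instance can be chosen positive. It can also be chosen truth-conditional, with at most four true utterances per meaning.*

The proof is in Appendix B. In logarithmic coordinates, the speaker's normalization is a soft maximum, the listener's normalization is a soft minimum, and $\alpha$ is a gain. From these operations we build a slowly decreasing signal and fold it repeatedly, so that the signs of the folded signals run through all truth assignments. A chain of one-bit memories then evaluates the quantifiers.

Deciding quantified 3-CNF formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Theorems 2 and 3 therefore give the classification.

**Corollary 1** (Dichotomy)**.** *Assume $\mathrm P\ne\mathrm{PSPACE}$. On positive instances, the entries of $S_T$, with $T$ given in binary, can be approximated within $1/4$ in polynomial time if and only if $\alpha\le1$. The same holds for approximating an accumulation point of $(S_t)$.*

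### 3.3 Relation to SPA and annealed scaling

SPA transfers the potential to the observed query, which need not belong to $\mathcal M$. Theorem 2 approximates the potential in the supremum norm. It therefore gives the transferred speaker within a factor $e^{\pm\varepsilon}$, for every query and at every depth.

For $\alpha>1$, Theorem 3 rules out any efficiently solvable counterpart of the minimum-intervention principle that returns the outcome of the recursion, unless $\mathrm P=\mathrm{PSPACE}$.

There is also a consequence for optimal transport. By equation 2, the potential $\alpha^{-t}\gamma_t$ undergoes one Sinkhorn sweep for the cost $-\log S_0$ at each temperature $\alpha^{-t}$. This is geometric annealing in which potentials are kept between temperatures (Schmitzer, 2019; Lipinski & Buze, 2026). Predicting the long-run output of this scheme is thus PSPACE-hard for every fixed rational cooling ratio.

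## 4 Conclusion

Unit rationality is the largest value at which deep pragmatic reasoning can be predicted efficiently, assuming $\mathrm P\ne\mathrm{PSPACE}$. At that value, exponentially many rounds can be compressed into polynomial time. Above it, the same recursion can carry out any polynomial-space computation.

These are worst-case results, and they do not address task accuracy. The hard instances use probabilities of exponentially different sizes. They also use the exact proportionalities that a true/false lexicon creates in $S_0$. We leave open the cases of uniform priors and of randomly perturbed literal speakers. We also leave open whether the problem for $\alpha>1$ belongs to PSPACE, and whether Theorem 2 extends to literal speakers with zero entries.

## REFERENCES

I. Adler, C. Papadimitriou, and A. Rubinstein. On simplex pivoting rules and complexity theory. In *IPCO*, 2014.

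Anonymous. Sampled Pragmatic Adaptation: Zero-shot pragmatic inference for language models. Submission to ICLR 2027, 2026.

V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *COLT*, 2019.

M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *American Journal of Mathematics*, 93, 1971.

P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In *ICML*, 2018.

J. Fearnley and R. Savani. The complexity of the simplex method. In *STOC*, 2015.

M. C. Frank and N. D. Goodman. Predicting pragmatic reasoning in language games. *Science*, 336, 2012.

J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114/115, 1989.

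P. Ghosal and M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000, 2022.

L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9, 1977.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

K. He. Dimension-free Sinkhorn for optimal transport: Bypassing extremal costs. arXiv:2604.03787, 2026.

Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *Journal of the Mathematical Society of Japan*, 27, 1975.

F. Léger. A gradient descent perspective on Sinkhorn. *Applied Mathematics & Optimization*, 84, 2021.

D. Lipinski and M. Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.

A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54, 2009.

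T. Roughgarden and J. R. Wang. The complexity of the $k$-means method. In *ESA*, 2016.

B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM Journal on Scientific Computing*, 41, 2019.

J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15, 2003.

L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

I. van Rooij, J. Kwisthout, M. Blokpoel, J. Szymanik, T. Wareham, and I. Toni. Intentional communication: Computationally easy or difficult? *Frontiers in Human Neuroscience*, 5, 2011.

G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026a.

G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026b.

P. Wang, J. Wang, P. Paranamana, and P. Shafto. A mathematical theory of cooperative communication. In *NeurIPS*, 2020.

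A. Yuan, W. Monroe, Y. Bai, and N. Kushman. Understanding the Rational Speech Act model. In *CogSci*, 2018.

N. Zaslavsky, J. Hu, and R. P. Levy. A rate-distortion view of human pragmatic reasoning. arXiv:2005.06641, 2020.

## A Relative error and fast-forwarding

Let $\alpha=1$ until the last paragraph of this appendix. Then $\gamma_{t+1}=F(\gamma_t)$, where

$$F(\gamma)(u):=\log\nu(u)-\log\sum_m\frac{\mu(m)S_0(u\mid m)}{Z_m(\gamma)},\qquad Z_m(\gamma):=\sum_vS_0(v\mid m)e^{\gamma(v)}.$$

The map $F$ preserves order and commutes with adding constants, so it is nonexpansive for $\|\cdot\|$. A positive matrix can be scaled to any positive marginals of equal total mass (see Franklin & Lorenz, 1989), so $F$ has a fixed point $\gamma^\star$.

Each of the two terms of $F(\gamma)(u)$ varies with $u$ by at most $B$. After adding a constant, we may therefore assume $\|\gamma^\star\|\le B$. Nonexpansiveness gives

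$$\|\gamma_t-\gamma^\star\|\le B,\qquad\|\gamma_t-\gamma_s\|\le2B\qquad\text{for all }s,t. \tag{4}$$

### A.1 The speed of the potential

For a convex function $\varphi$ on $(0,\infty)$, put $\Psi_t:=\sum_u\nu(u)\varphi(r_t(u))$. If $\varphi$ is differentiable, let $D_\varphi(x,y):=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)$. The first lemma is the familiar data-processing property of IPFP, with its remainder made explicit.

**Lemma 1** (Double averaging)**.** *Let $(M,U)$ have law $\nu(u)L_t(m\mid u)$, and put $z(M):=\mathbb E[r_t(U)\mid M]$. Then $r_{t+1}(U)=\mathbb E[z(M)\mid U]$. Consequently $\Psi_t$ and $d_t:=\|\log r_t\|$ are nonincreasing. For differentiable $\varphi$,*

$$\Psi_t-\Psi_{t+1}=\mathbb E\big[D_\varphi(r_t(U),z(M))+D_\varphi(z(M),r_{t+1}(U))\big]. \tag{5}$$

*Proof.* The joint law equals $\mu(m)S_t(u\mid m)/r_t(u)$. Hence $1/z(m)=\sum_uS_t(u\mid m)/r_t(u)$, and $S_{t+1}(u\mid m)=z(m)S_t(u\mid m)/r_t(u)$. Summing against $\mu$ gives $q_{t+1}(u)=\nu(u)\sum_mL_t(m\mid u)z(m)$, which is the first claim.

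Averaging cannot enlarge the range of $r_t$, and by Jensen's inequality it cannot increase $\Psi_t$. In equation 5, the linear parts of both divergences have mean zero. □

Equation 5 is quadratic in the size of a step, so it does not by itself prevent a coordinate from moving far through many small steps. The next lemma excludes this.

**Lemma 2** (Cost of a crossing)**.** *Let $\varphi$ be convex and $C^2$, with $\varphi''\ge c$ on an open interval $I$. If $s<t$ and $I$ lies between $r_s(u)$ and $r_t(u)$, then*

$$\Psi_s-\Psi_t\ge\frac{c\,\nu(u)|I|^2}{32n^2}.$$

*Proof.* At most $n-1$ values $r_s(v)$ lie in $I$. So $I$ contains an interval $(a,b)$ of length $g=|I|/n$ that contains none of them. Let $I'$ be the closed middle half of $(a,b)$.

Suppose first that $r_\tau(u)\in I'$ for some $\tau\in[s,t]$. Define $\psi(x)=\frac12(x-a)(b-x)$ on $(a,b)$, and $\psi=0$ elsewhere. The function $\varphi+c\psi$ is convex, because $\psi''=-1$ on $(a,b)$ and $\psi'$ jumps upward at $a$ and $b$. Also, $\psi$ vanishes at every $r_s(v)$. Lemma 1, applied to $\varphi+c\psi$, gives

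$$\Psi_s\ge\Psi_\tau+c\,\nu(u)\psi(r_\tau(u))\ge\Psi_t+\tfrac3{32}c\,\nu(u)g^2.$$

Otherwise $r_\tau(u)$ and $r_{\tau+1}(u)$ lie on opposite sides of $I'$ for some $s\le\tau<t$. For any $z>0$, one of the two segments joining $z$ to these values contains a half of $I'$, which has length $g/4$. The quantity $D_\varphi(x,y)$ is the integral of $\varphi''(\xi)|x-\xi|$ between $x$ and $y$. Therefore

$$D_\varphi(r_\tau(u),z)+D_\varphi(z,r_{\tau+1}(u))\ge cg^2/32.$$

Restrict the expectation in equation 5, at time $\tau$, to the event $U=u$. □

*Proof of Theorem 1.* Fix $\delta\in(0,1]$ and put

$$p=8B/\delta,\qquad k=\lceil4B/\delta\rceil,\qquad\varphi(r)=r^p+r^{-p}.$$

We claim that

$$d_s>\delta\quad\Longrightarrow\quad\Psi_{s+k}\le\Big(1-\frac1{1024n^3}\Big)\Psi_s. \tag{6}$$

Choose $u$ to maximize $\nu(u)\varphi(r_s(u))$, and write $x=r_s(u)$. The maximum is at least $\Psi_s/n$. Since $d_s>\delta$, it is also at least $e^{-B+p\delta}=e^{7B}$. Thus $2e^{p|\log x|}\ge e^{7B}$, which gives $|\log x|\ge3\delta/4$.

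Let $\sigma$ be the sign of $\log x$. By equations 2 and 4,

$$\Big|\sum_{t=s}^{s+k-1}\log r_t(u)\Big|\le2B\le k\delta/2.$$

So $\sigma\log r_t(u)\le\delta/2$ for some $t$ in this range. Since $1/p\le\delta/8$, the interval $I$ with endpoints $x$ and $xe^{-\sigma/p}$ lies between $r_s(u)$ and $r_t(u)$.

The length of $I$ is at least $x/(2p)$. On $I$ we have $\varphi(r)\ge\varphi(x)/e$ and $r^2\le e^{1/4}x^2$, so

$$\varphi''(r)\ge\frac{p^2\varphi(r)}{2r^2}\ge\frac{p^2\varphi(x)}{8x^2}.$$

By Lemma 2, $\Psi$ falls by at least $\nu(u)\varphi(x)/(1024n^2)$. This proves equation 6.

We always have $2\le\Psi_s\le2e^{pd_s}$. Starting at time $s$, equation 6 can therefore apply to at most $1024n^3pd_s$ consecutive blocks of length $k$. Hence $d_t\le\delta$ after $O(n^3B^2d_s/\delta^2)$ further rounds.

Apply this first with $\delta=1$ and $d_0\le2B$, and then with $\delta=\frac12,\frac14,\dots$ in turn. Summing the durations shows that, for every $\delta\in(0,1]$, we have $d_t\le\delta$ after $O(n^3B^2(B+1/\delta))$ rounds. For a suitable $C_0$ this number is at most $A/\delta$. Take $\delta=A/t$. □

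### A.2 Long implicit steps

For $\lambda>0$, let $J_\lambda x$ be the unique solution $y$ of

$$y=\frac{x+\lambda F(y)}{1+\lambda}. \tag{7}$$

It exists because the right side is a contraction in $y$.

**Lemma 3** (Implicit approximation)**.** *The map $J_\lambda$ is nonexpansive and fixes $\gamma^\star$. For all integers $k,K\ge1$,*

$$\|F^kx-J_{k/K}^Kx\|\le\|Fx-x\|\sqrt{k+k^2/K}.$$

*Proof.* Write $J=J_\lambda$ and $d=\|Fx-x\|$. Equation 7 shows that $J\gamma^\star=\gamma^\star$, and gives

$$(1+\lambda)\|Jx-Jx'\|\le\|x-x'\|+\lambda\|Jx-Jx'\|,\qquad(1+\lambda)\|Jx-x\|\le\lambda(\|Jx-x\|+d).$$

So $J$ is nonexpansive and $\|Jx-x\|\le\lambda d$.

Put $a_{i,j}=\|F^ix-J^jx\|$. Then $a_{i,0}\le id$ and $a_{0,j}\le j\lambda d$. For $i,j\ge1$, equation 7 gives

$$a_{i,j}\le\frac{a_{i,j-1}+\lambda a_{i-1,j}}{1+\lambda}.$$

The numbers $b_{i,j}=(i-j\lambda)^2+j\lambda(1+\lambda)$ satisfy this recurrence with equality. By induction and concavity of the square root, $a_{i,j}\le d\sqrt{b_{i,j}}$. Take $i=k$, $j=K$ and $\lambda=k/K$. □

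**Lemma 4** (An implicit step is a convex program)**.** *For rational $\lambda\ge1$ and $x$ with $\|x-\gamma^\star\|\le B+1$, the vector $J_\lambda x$ can be computed within $\eta$ in time polynomial in $\log(1/\eta)$ and the bit lengths of the instance, $\lambda$ and $x$.*

*Proof.* Let $q^y$ be the gradient of $\sum_m\mu(m)\log Z_m(y)$. Since $F(y)=y+\log(\nu/q^y)$, equation 7 is equivalent to $q^y=\nu e^{(x-y)/\lambda}$. This is the stationarity condition for the convex function

$$y\longmapsto\sum_m\mu(m)\log Z_m(y)+\lambda\sum_u\nu(u)e^{(x(u)-y(u))/\lambda}.$$

By Lemma 3, the minimizer has norm at most $2B+1$. On the box $\|y\|\le2B+2$, the function is $e^{O(B)}$-Lipschitz and strongly convex with modulus $e^{-O(B)}/\lambda$. It therefore suffices to minimize it within $\eta^2e^{-O(B)}/\lambda$.

The ellipsoid method minimizes an efficiently evaluable convex function over a box in time polynomial in the dimension and the logarithms of the radius, the Lipschitz constant and the inverse accuracy (Grötschel et al., 1988). This gives the stated running time. □

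*Proof of Theorem 2.* **Finite depth at $\alpha=1$.** We may assume $T\ge1$. Put $K=\lceil(8A\log_2(2T)/\varepsilon)^2\rceil$. Perform the first $\min(K,T)$ rounds directly. Then advance repeatedly from the current depth $t$ to $t+k$, where $k=\min(t,T-t)$. If $k<K$, apply $F$ a total of $k$ times. Otherwise apply $J_{k/K}$ a total of $K$ times. There are at most $\log_2(2T)$ such blocks.

Let $x$ be the current approximation to $\gamma_t$. For an implicit block, Lemma 3 and Theorem 1 give

$$\|J_{k/K}^Kx-\gamma_{t+k}\|\le\|x-\gamma_t\|+\|J_{k/K}^K\gamma_t-F^k\gamma_t\|\le\|x-\gamma_t\|+A\sqrt{2/K}.$$

Here we used $A\le K\le k\le t$. Only the speed of the exact trajectory enters this estimate. The blocks together contribute an error of at most $\varepsilon/4$.

The algorithm evaluates $O(K\log(2T))$ nonexpansive maps, so numerical errors add up. We evaluate the maps accurately enough for the total to be at most $\varepsilon/4$. All computed points then stay within $B+1$ of $\gamma^\star$, and Lemma 4 applies. The result satisfies $\|\hat\gamma-\gamma_T\|\le\varepsilon/2$, which determines $S_T$ within a factor $e^{\pm\varepsilon}$.

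**The limit at $\alpha=1$.** The Jacobian of $F$ at $\gamma$ is the stochastic matrix $\sum_mL(m\mid u)S(v\mid m)$, where $S$ and $L$ are the speaker and listener with potential $\gamma$. For $\|\gamma\|\le2B$, all its entries are at least $e^{-5B}$. The difference between the largest and smallest coordinates of $\gamma_t-\gamma^\star$ is therefore at most $2B(1-e^{-5B})^t$. Apply the finite-depth algorithm with accuracy $\varepsilon/2$ and $T=\lceil e^{5B}\log(4B/\varepsilon)\rceil$.

**The case $\alpha<1$.** By equation 2, $\gamma_{t+1}$ equals $\alpha F(\gamma_t)$ with $S_0$ replaced by $S_0^{\alpha^t}$ in the definition of $F$. The entries of this matrix lie in $[e^{-\alpha^tB},1]$. Hence $\gamma_{t+1}(u)-\alpha\log\nu(u)$ varies with $u$ by at most $\alpha^{t+1}B$. For $t\ge1$, it follows that $S_t(u\mid m)$ is within a factor $\exp(\pm2\alpha^tB)$ of $\nu(u)^\alpha/\sum_v\nu(v)^\alpha$. We output this limit beyond depth $O(\log(2B/\varepsilon))$, and simulate smaller depths directly. □

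## B Hardness above unit rationality

Fix $\alpha>1$. Define the soft maximum and soft minimum by

$$\bigvee_iy_i:=\log\sum_ie^{y_i},\qquad\bigwedge_iy_i:=-\log\sum_ie^{-y_i}.$$

Both are nonexpansive. With $k$ arguments, the first exceeds the maximum by at most $\log k$, and the second falls below the minimum by at most $\log k$.

### B.1 RSA simulates soft networks

**Definition 2** (Network)**.** *A network has nodes numbered $1,2,\dots$. Each node $u$ has an integer level $\ell(u)\ge1$, an offset $c_u$, an initial value $y_u^0$ and an update rule $G_u$. A* constant *has $G_u(y)=c_u=y_u^0$. Every other node has a nonempty family $\mathcal A_u$ of nonempty sets of nodes, called* clauses, *and*

$$G_u(y)=c_u+\alpha\bigwedge_{A\in\mathcal A_u}\ \bigvee_{v\in A}y_v.$$

*The members of each $A\in\mathcal A_u$ must be numbered at most $u$ and share a level $\ell(A)$. If $u\notin A$, we require $\ell(A)<\ell(u)$.*

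*An* $\eta$-orbit *is a sequence with $\|y(0)-y^0\|\le\eta$ and $\|y(t+1)-G(y(t))\|\le\eta$ for all $t$.*

Thus a node can read itself and earlier nodes. All the offsets and initial values used below can be computed to any number of bits in polynomial time.

**Lemma 5** (Simulation)**.** *Let $\eta\in(0,1)$. Suppose that the total number of nodes and clauses, and every level, is at most $s$. Suppose also that the offsets and all $\eta$-orbits are bounded by $H$ in absolute value. In time polynomial in $s$, $H$ and $\log(1/\eta)$, one can construct an instance of either kind in Definition 1 with the following property. Each node is an utterance, each clause $A\in\mathcal A_u$ has a meaning $m_{u,A}$, and there is an $\eta$-orbit $y$ such that*

$$S_t(v\mid m_{u,A})\in[1-\eta,1+\eta]\cdot\frac{e^{y_v(t)}}{\sum_{w\in A}e^{y_w(t)}}\qquad\text{for all }v\in A,\ t\ge0. \tag{8}$$

*Proof.* **Parameters.** Choose $D$, put $Q=H+2Ds$, and then choose $\Gamma$, so that

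$$\theta:=s\,e^{2H-D}+s\,e^{4Q-\Gamma}$$

is at most a sufficiently small constant times $\eta$. Both $D$ and $\Gamma$ can be taken polynomially bounded. Rescaling $\mu$ or $\nu$ does not change the speakers, so we work with unnormalized weights.

**The instance.** Add two utterances, $0$ and $\top$, with $\nu(0)=1$ and $\nu(\top)=e^\Gamma$. For each of them, add a meaning of weight one of which it is the only true utterance. Put $\ell(0)=0$ and $y_0=0$. Give each constant the single clause $\{0\}$, which leaves its update rule unchanged.

For each node $u\ge1$, put $\nu(u)=e^{-\Gamma u}$. The node *owns* the following meanings.

| Meaning | True utterances | Weight divided by $\nu(u)$ |
|---|---|---|
| $m_{u,A}$, for each clause $A$ of $u$ | $A\cup\{u\}$ | $\exp\big(-(c_u-D\ell(u))/\alpha-D\ell(A)\big)$ |
| $m_u$, if $u$ is not a constant | $\{u,\top\}$ | $\exp\big(-(y^0_u-D\ell(u))/\alpha\big)$ |

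The meaning $m_u$ serves only to load the initial value. Round all weights to rationals with relative error $O(\theta)$.

The ratios in the table lie in $[e^{-Q},e^Q]$. The utterance $u$ is true only of meanings owned by $u$ or by later nodes. For every $u\ge0$,

$$\text{the total weight owned by nodes after }u\text{ is }O(se^{Q-\Gamma})\,\nu(u). \tag{9}$$

In the truth-conditional instance, $S_0(\cdot\mid m)$ is proportional to $e^{g_0}$ on the true utterances of $m$, where

$$g_0(u)=\alpha\log\frac{\nu(u)}{\mu\{m:u\text{ is true of }m\}}.$$

For the positive instance, change $g_0$ by $O(\theta)$ so that $e^{g_0}$ is rational. Give every false pair probability $\tau$, and divide the rest of each row in proportion to $e^{g_0}$. Here $\tau$ is a power of two, of polynomial bit length, with

$$\tau\le\min\big\{e^{-\Gamma(s+2)},\ (ne^{4\Gamma})^{-\alpha/(\alpha-1)}\big\}.$$

In both cases put $g_{t+1}=\alpha(g_t-\log r_t)$. By equation 1, $S_t(\cdot\mid m)$ remains proportional to $e^{g_t}$ on the true utterances of $m$. Define

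$$x_t(u)=g_t(u)-g_t(0),\qquad y_u(t)=x_t(u)+D\ell(u).$$

We prove three statements by induction on $t$:

1. The vectors $y(0),\dots,y(t)$ begin an $\eta$-orbit.
2. We have $x_t(\top)\ge\Gamma$.
3. Every false pair has probability at most $\tau$ under $S_t$.

**Initialization.** For a nonconstant node $u$, each $m_{u,A}$ weighs at most $O(e^{2H-D})$ times as much as $m_u$, because $\ell(A)\ge1$. With equation 9, this gives $g_0(u)=y_u^0-D\ell(u)+O(\theta)$. For a constant, its only meaning gives the same formula. Also $g_0(0)=O(\theta)$ and $g_0(\top)=\alpha\Gamma+O(\theta)$. The three statements follow for $t=0$.

**Induction step.** By statement 1 and the hypothesis on orbits, $y(t)$ and $G(y(t))$ are bounded by $H$. If $A$ is a clause of $u$ and $u\notin A$, then $x_t(u)\le x_t(v)+2H-D$ for every $v\in A$. So, whether or not $u\in A$, every $v\in A\cup\{u\}$ satisfies

$$S_t(v\mid m_{u,A})=(1+O(\theta))\exp\Big(x_t(v)+D\ell(A)-\bigvee_{w\in A}y_w(t)\Big).$$

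This proves equation 8 at time $t$. Take $v=u$, multiply by the weight ratio in the table, and sum over $A$. The clause meanings of $u$ contribute

$$(1+O(\theta))\exp\Big(x_t(u)-\frac{G_u(y(t))-D\ell(u)}\alpha\Big) \tag{10}$$

to $r_t(u)$. The exponential is at least $e^{-2Q}$.

There are three other contributions to $r_t(u)$. The meaning $m_u$ contributes $O(e^{2Q-\Gamma})$, by statement 2. Meanings owned by later nodes contribute $O(se^{Q-\Gamma})$, by equation 9. False pairs contribute $O(\tau/\nu(u))=O(e^{-2\Gamma})$. Each of these is $O(\theta e^{-2Q})$, so equation 10 also describes $r_t(u)$ itself.

In the same way, $r_t(0)=1+O(\theta)$ and $r_t(\top)=e^{-\Gamma}(1+O(\theta))$. Substituting into

$$x_{t+1}(u)=\alpha\big(x_t(u)-\log r_t(u)+\log r_t(0)\big)$$

gives $y_u(t+1)=G_u(y(t))+O(\theta)$ and $x_{t+1}(\top)\ge\Gamma$. These are statements 1 and 2 at time $t+1$.

Finally, all values of $r_t$ lie in $[e^{-2\Gamma},e^{2\Gamma}]$, and each row of $S_t$ has an entry of size at least $1/n$. A false entry of $S_{t+1}$ is therefore at most $(ne^{4\Gamma}\tau)^\alpha\le\tau$. This is statement 3. □

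### B.2 A clock that enumerates assignments

Let the formula have variables $x_1,\dots,x_k\in\{+,-\}$, quantified in this order, and a 3-CNF matrix $\chi$. Let $N\ge3$ bound both $k$ and the number of clauses of $\chi$. Choose an integer $\Lambda=O(\log N)$ with

$$\Lambda\ge10,\qquad(\alpha-1)\Lambda\ge\alpha\log N+1. \tag{11}$$

A node is *on* if its value is at least $\Lambda$, and *off* if its value is at most $-\Lambda$. It may be neither.

**Lemma 6** (Clock)**.** *There are a network of size $O(N)$, a tolerance $\eta=2^{-O(N)}\le10^{-3}$, a time $T=2^{O(N)}$ and real sequences $\xi_1,\dots,\xi_k$ with the following properties.*

*(a) Each $\xi_i$ changes by at most $1/10$ per round. Moreover $\xi_1(0)=6$, $|\xi_1(t)|\le6$ for all $t$, and $\xi_1(t)\le-5$ for $t\ge T$.*

*(b) For $i<k$: if $|\xi_i(t)|\ge4.5$ then $\xi_{i+1}(t)\ge10$, and if $|\xi_i(t)|\le3.5$ then $\xi_{i+1}(t)\le-10$.*

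*(c) The network has nodes $P_i^+,P_i^-,K_i$, all on its top level. On every $\eta$-orbit and at every time, $P_i^\sigma$ is on if $\sigma\xi_i\ge3$ and off if $\sigma\xi_i\le1$. Likewise, $K_i$ is on if $|\xi_i|\le7$ and off if $|\xi_i|\ge9$.*

*(d) The offsets and all $\eta$-orbits are bounded by $O(\Lambda)$.*

*The network, $\eta$ and $T$ are computable in polynomial time.*

*Proof.* **A slow source.** For an integer $a$ to be chosen, put $\rho_0=12\Lambda\alpha^{-a}$ and $\delta=\alpha\rho_0$. We will have $\delta\le1/2$. Define

$$f(y)=\alpha(y\vee b)-\alpha(0\vee b),\qquad e^b=\frac\alpha{1-\delta}-1.$$

Then $f(0)=0$, $f'(0)=1-\delta$ and $0<f''\le\alpha/4$. Hence $0<f'\le1-\delta/2$ on $(-\infty,2\rho_0]$. The sequence $\rho_{t+1}=f(\rho_t)$ satisfies

$$(1-\delta)\rho_t\le\rho_{t+1}\le(1-\delta/2)\rho_t. \tag{12}$$

A source node implements $f$ with one clause, which consists of itself and a constant $b$.

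**Amplifying and folding.** The source and each node in this step has a *mirror*. The mirror's rule is obtained by negating offsets and constants, exchanging $\vee$ with $\wedge$, and replacing each input by its mirror. In particular, the mirror of the source has the rule $y\mapsto-f(-y)$.

After the source, place a chain of $a$ nodes, each of which multiplies its predecessor by $\alpha$. Give the last one the offset $-6\Lambda$. Call it $Z_1^+$, and call its mirror $Z_1^-$.

Fix $j\ge1$ with $\alpha^j\ge40$. Given $Z_i^\pm$ with $i<k$, add a node with the rule $\alpha(Z_i^+\vee Z_i^-)-4\alpha\Lambda$. Follow it with $j-1$ multiplications by $\alpha$, and then with a node that applies $y\mapsto\alpha(y\wedge10\Lambda)$. This last node is $Z_{i+1}^+$, and its mirror is $Z_{i+1}^-$. On inputs $Z_i^\pm=\pm z$, and ignoring delays, the chain computes

$$h(z)=\alpha\Big(\big[\alpha^j\big((z\vee-z)-4\Lambda\big)\big]\wedge10\Lambda\Big).$$

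The function $h$ is bounded by $O(\Lambda)$. By equation 11, $h(z)\ge10\Lambda$ for $|z|\ge4.5\Lambda$, and $h(z)\le-10\Lambda$ for $|z|\le3.5\Lambda$.

**Sensors and levels.** Add the nodes

$$P_i^\sigma\leftarrow\alpha(Z_i^\sigma-2\Lambda),\qquad K_i\leftarrow\alpha\big((Z_i^+\wedge Z_i^-)+8\Lambda\big).$$

Put the source and its mirror on level 2, each subsequent pair on the next level, and all sensors on one final level. Use a fresh constant for each occurrence. Put it on the level of the other member of its clause, or on level 1 if it is alone in its clause. Number the constants first and the other nodes in order of construction. Definition 2 is then satisfied.

**Tracking.** Let $f_u(\rho)$ be the value of node $u$ when the source is set to $\rho$, its mirror is set to $-\rho$, and the other rules are evaluated without delay. Mirror nodes receive opposite values. Initialize each node at $f_u(\rho_0)$, and define

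$$\xi_i(t)=f_{Z_i^+}(\rho_t)/\Lambda.$$

Thus $\xi_1(t)=12\rho_t/\rho_0-6$ and $\Lambda\xi_{i+1}=h(\Lambda\xi_i)$. This proves (b).

Let $d(u)$ be the distance of a nonconstant node $u$ from the source pair. It is at most $d:=a+(k-1)(j+1)+1$. If $d(u)\ge1$, all nonconstant inputs of $u$ have distance $d(u)-1$. The function $f_u$ is $\alpha^{d(u)}$-Lipschitz.

On an $\eta$-orbit, the source deviates from the rule $f$ by at most $(1+\alpha)\eta$ per round. By contraction, it stays within $4\alpha\eta/\delta$ of $\rho_t$, provided that $4\alpha\eta/\delta\le\rho_0$. The same holds for its mirror and $-\rho_t$. Put $\rho_t=\rho_0$ for $t<0$. Induction on $d(u)$ gives

$$|y_u(t)-f_u(\rho_{t-d(u)})|\le\alpha^{d(u)}\big(4\alpha\eta/\delta+d(u)\eta\big).$$

By equation 12, it follows that

$$|y_u(t)-f_u(\rho_t)|\le d\alpha^d\delta\rho_0+\alpha^d(4\alpha/\delta+d)\eta.$$

The first term equals $144\alpha\Lambda^2d\,\alpha^{d-2a}$, and $d=a+O(k)$. Choose $a=O(N)$ so that this term and $\delta$ are both at most $1/2$. Then choose $\eta=2^{-O(N)}$ so that the second term is at most $1/2$ and the earlier conditions on $\eta$ hold.

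Every node is now within $1$ of $f_u(\rho_t)$. With equation 11, this proves (c). The values $f_u(\rho_t)$ and the offsets are $O(\Lambda)$, which proves (d). Each $f_u(\rho_t)$ changes by at most $\alpha^d\delta\rho_0\le1/2$ per round. Together with equation 12, this proves (a) for any integer $T\ge5/\delta$. □

Let $x_i(t)$ be the sign of $\xi_i(t)$, with zero counted as positive, and write $x_{<i}=(x_1,\dots,x_{i-1})$. Repeated use of (b) gives

$$|\xi_i(t)|<10\quad\Longrightarrow\quad3.5<|\xi_{i'}(t)|<4.5\ \text{ for all }i'<i. \tag{13}$$

By (a), the prefix $x_{<i}$ is therefore constant on every time interval on which $|\xi_i|<10$.

### B.3 Evaluating the quantifiers

We extend the clock by nodes with offset zero and initial value $-2\Lambda$. First add $W_{k+1}$ on a new level. Its clauses are those of $\chi$, with the literal "$x_i=\sigma$" replaced by $P_i^\sigma$. Then, for $i=k,\dots,1$, add a constant $O_i=-2\Lambda$ and the following nodes.

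| Node | Clauses |
|---|---|
| $E_i^\sigma$, for $\sigma=\pm$ | $\{P_i^\sigma\}$, $\{W_{i+1}\}$ |
| $R_i^\sigma$, for $\sigma=\pm$ | $\{R_i^\sigma,E_i^\sigma\}$, $\{K_i\}$ |
| $W_i$, if $x_i$ is existential | $\{R_i^+,R_i^-,O_i\}$ |
| $W_i$, if $x_i$ is universal | $\{R_i^+,O_i\}$, $\{R_i^-,O_i\}$ |

Put $O_i,E_i^\pm,R_i^\pm$ on one new level and $W_i$ on the next. The node $R_i^\sigma$ is a one-bit memory: $E_i^\sigma$ sets it, and it is erased when $K_i$ is off.

All $\eta$-orbits remain bounded by $O(\Lambda)$, with a constant independent of $i$. To see this, note first that $W_{k+1}$ is bounded because the sensors are. Each $R_i^\sigma$ is bounded above through its clause $\{K_i\}$. Hence $W_i$ is bounded above, and it is bounded below through $O_i$. It follows that $E_i^\sigma$ is bounded on both sides, and then that $R_i^\sigma$ is bounded below.

Fix an $\eta$-orbit. The constants $O_i$ are always off, and the other new nodes are off at time zero. By equation 11, each new nonconstant node obeys two rules:

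- If every one of its clauses has a member that is on at time $t$, the node is on at time $t+1$.
- If all members of one of its clauses are off at time $t$, the node is off at time $t+1$.

For a string $w$ of signs, let $V(w)$ be the truth value of the formula after its first $|w|$ variables have been fixed to $w$.

**Lemma 7** (Soundness)**.** *For $1\le i\le k+1$, if $W_i$ is not off at time $t$, then $V(x_{<i}(t))$ is true.*

*Proof.* We use downward induction on $i$. For $i=k+1$, every clause of $\chi$ contains a literal whose sensor $P_{i'}^\sigma$ is not off at time $t-1$. Then $\sigma\xi_{i'}(t-1)>1$, so $x_{i'}(t)=\sigma$. Thus $x(t)$ satisfies $\chi$.

Now let $i\le k$. The memory $R_i^\sigma$ is not off at time $t-1$ for at least one sign if $x_i$ is existential, and for both signs if $x_i$ is universal. It suffices to show that $V(x_{<i}(t),\sigma)$ is true for each such sign.

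Let $s\le t-2$ be the last earlier time at which $R_i^\sigma$ was off. By the second rule, $E_i^\sigma$ is not off at time $s$, and $K_i$ is not off at any time in $[s,t-2]$.

The first fact implies that $s\ge1$ and that neither $P_i^\sigma$ nor $W_{i+1}$ is off at time $s-1$. So $x_i(s-1)=\sigma$, and $V(x_{<i}(s-1),\sigma)$ is true by induction.

The second fact implies $|\xi_i|<9$ on $[s,t-2]$, and hence $|\xi_i|<10$ on $[s-1,t]$. Therefore $x_{<i}(t)=x_{<i}(s-1)$. □

Call a time interval $[s,t]$ an *$i$-sweep* if $|\xi_i|\le6$ throughout it, and $\xi_i(s)$ and $\xi_i(t)$ have opposite signs and absolute values at least $5$. The prefix $x_{<i}$ is constant on an $i$-sweep.

**Lemma 8** (Completeness)**.** *Let $1\le i\le k$, and let $[s,t]$ be an $i$-sweep with prefix $w$. If $V(w)$ is true, then $W_i$ is on at time $t$.*

*Proof.* We again use downward induction. Fix a sign $\sigma$ for which $V(w,\sigma)$ is true. We first find $t'\in[s,t]$ such that

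$$3.5<\sigma\xi_i(t')<4.5\qquad\text{and}\qquad W_{i+1}\text{ is on at time }t'. \tag{14}$$

If $i=k$, choose any $t'$ in the sweep that satisfies the inequalities. Such a time exists by (a), and $t'>s$. At time $t'-1$, the sensors of all the literals of the assignment $(w,\sigma)$ are on, by (a), (c) and equation 13. This assignment satisfies $\chi$, so $W_{k+1}$ is on at time $t'$.

If $i<k$, start from the endpoint of the sweep at which $\sigma\xi_i\ge5$. Move toward the other endpoint until $\sigma\xi_i\le3.5$ for the first time. On this stretch, $x_{<i+1}=(w,\sigma)$. By (b), $\xi_{i+1}$ is at least $10$ at one end of the stretch and at most $-10$ at the other. By (a), the stretch contains an $(i+1)$-sweep. Let $t'$ be its final time. Then $W_{i+1}$ is on at time $t'$ by induction, and equation 13 gives the inequalities in equation 14.

Since $|\xi_i(t)|\ge5$, equation 14 forces $t\ge t'+5$. Both $P_i^\sigma$ and $W_{i+1}$ are on at time $t'$, so $E_i^\sigma$ is on at time $t'+1$. The node $K_i$ is on throughout the sweep. Hence $R_i^\sigma$ is on from time $t'+2$ through time $t$.

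This holds for every $\sigma$ such that $V(w,\sigma)$ is true. Since $V(w)$ is true, each clause of $W_i$ has a member that is on at time $t-1$. □

*Proof of Theorem 3.* If the formula is false, then $W_1$ is always off, by Lemma 7. For $t\ge T$, the interval $[0,t]$ is a $1$-sweep. So if the formula is true, then $W_1$ is on at every time $t\ge T$, by Lemma 8.

Add a constant $O$ with value zero on the level of $W_1$. On the next level, add a final node with offset and initial value zero and the single clause $\{W_1,O\}$. The complete network has size $O(N)$, its $\eta$-orbits are bounded by $O(\Lambda)$, and $\log(1/\eta)=O(N)$. Lemma 5 turns it into an instance of either kind in polynomial time.

Let $m^\star$ be the meaning of the final clause, and let $u^\star=W_1$. We have $\Lambda\ge10$ and $|y_O|\le\eta\le10^{-3}$. By equation 8, $S_t(u^\star\mid m^\star)$ is at least $0.99$ when $W_1$ is on, and at most $0.01$ when $W_1$ is off.

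Every clause has at most three members. Every meaning of the truth-conditional instance therefore has at most four true utterances. □
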